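\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Short Proofs of Local Observability and Convergence for Moving
Horizon Estimation-based Training of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short, self-contained proofs of the two main
theorems of Yang, Lopez, and M\"uller on two-layer feedforward neural
networks (FNNs) with rectified linear unit (ReLU) activations and fixed
output weights. First, we obtain their sufficient condition for local
observability from a dimension count, based on the fact that every
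activation region is open and therefore spans the input space. No input
sequence has to be constructed, and the count shows that the condition is
also necessary for the observability rank condition. Then, we prove their
error bound for training by moving horizon estimation (MHE). Since the
weights are estimated over an open set, every MHE minimizer is a stationary
point, and hence a block Kaczmarz step. Summing a geometric series then
bounds the error at every time step. An example shows that the existence of
the minimizers, which the original statement presupposes, is not automatic.
\end{abstract}

\section{Introduction}
The weights of a feedforward neural network (FNN) can be viewed as the
constant state of a dynamical system whose measurements are the training
labels. Training then becomes a state estimation problem, and it has been
approached by extended Kalman filtering \cite{singhal,bemporad} and by moving
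horizon estimation (MHE) \cite{bonassi}. Such an estimator can recover the
weights only if the data determine them, at least locally. The usual test
for this property is the observability rank condition
\cite{hermann,albertini}.

Extending their work on square weight matrices \cite{yangcdc}, Yang, Lopez,
and M\"uller \cite{yang} established two main results for two-layer networks
with rectified linear unit (ReLU) activations and fixed output weights. The
first, \cite[Th.~1]{yang}, states that the weights are locally observable if
the activation patterns have full rank. Its proof reduces to weight matrices
of full row rank, selects bases in intersections of a subspace with
orthants, and maps them to inputs by a pseudoinverse. It then verifies the
rank of the Jacobian by an entrywise contradiction argument and appeals to
\cite{albertini}. The second, \cite[Th.~6]{yang}, bounds the asymptotic error
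of a mini-batch MHE scheme. Its proof uses convexity and the mean value
theorem, a comparison of costs, an expansion of the error over its whole
history, Sakai's theorem on infinite products of projections \cite{sakai},
and Gelfand's formula.

Closely related questions have been studied in machine learning. Stock and
Gribonval \cite{stock} used a path embedding to prove local identifiability,
up to rescaling, of ReLU networks from finitely many inputs. Two ideas that
we use are already central there: the output is locally linear in suitable
coordinates, and the span of the activation patterns governs what can be
identified. A related span over all inputs is computed for two-layer
networks in \cite{marcotte}. Jacobian tests on a given sample are developed
in \cite{bona}, the Kronecker form of the Jacobian rows appears in
\cite{karhadkar}, and the largest rank over all samples is studied as the
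functional dimension in \cite{grigsby,finkel}. On the estimation side, the
relevant tool is Kaczmarz's method \cite{kaczmarz}, whose block version is
treated in \cite{elfving} and whose behavior under noise is treated in
\cite{ehn}. Its connection with the sequential fitting of linear regression
tasks is used in \cite{evron}. The contraction argument that we need is the
classical one found in Tanabe's analysis \cite{tanabe}.

In this paper, we prove both theorems of \cite{yang} by using openness twice.
An open set of inputs spans the input space, which gives the rank of the
Jacobian directly. An open set of weights makes every minimizer stationary,
which gives the MHE update in closed form. Only elementary linear algebra
and calculus are used, and no result cited above is assumed.

Our contributions are thus: (i) a proof of \cite[Th.~1]{yang} by a dimension
count, which also yields a converse for the rank condition; (ii) a proof of
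\cite[Th.~6]{yang} that identifies the MHE scheme with the block Kaczmarz
method and gives a non-asymptotic bound; (iii) an example showing that a
feasibility claim in the original convergence proof, which our proof avoids,
can fail.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:obs} treats local
observability, and Section~\ref{sec:mhe} treats the training scheme. The
example is given in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}
We write $\mathbb{Z}_{[a,b]}$ for the integers from $a$ to $b$, $\otimes$ for
the Kronecker product, and $\norm{\cdot}$ for the Euclidean norm and the
matrix norm it induces. A matrix $A$ has row space $\mathcal{R}(A)$, null
space $\mathcal{N}(A)$, and Moore--Penrose inverse
$A^\dagger=(A^\top A)^\dagger A^\top$. The orthogonal projection onto
$\mathcal{N}(A)$ is $I-A^\dagger A$. We set $\chi(a)=1$ for $a>0$ and
$\chi(a)=0$ otherwise. Both $\chi$ and $\sign$ act entrywise.

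\subsection{FNNs with ReLU activation functions}
Let $W=[w_1,\ldots,w_n]\in\R^{m\times n}$ be a weight matrix, and let
$w\in\R^{mn}$ be the vector of its stacked columns. The matrices $W'$ and
$W_0$ correspond in the same way to $w'$ and $w_0$. With
$\sigma(a)=\max(0,a)$, the network maps an input $u\in\R^m$ to
\begin{equation}\label{eq:fnn}
 h(w,u)=\sum_{j=1}^n\sigma(u^\top w_j).
\end{equation}
Since $\sigma(a)=\chi(a)a$, we have
\begin{equation}\label{eq:g}
 h(w,u)=g(w,u)\,w,\qquad g(w,u):=\chi(u^\top W)\otimes u^\top .
\end{equation}

We call $u$ \emph{regular} for $w$ if $u=0$ or if $u^\top W$ has no zero
entry. At any other input, $h(\cdot,u)$ is not differentiable at $w$.
Indeed, if $u^\top w_j=0$, then replacing $w_j$ by $w_j+\tau u$ changes the
output by $\sigma(\tau)\norm{u}^2$.

\subsection{Local observability}
We regard $w$ as the constant state of a system with output
\eqref{eq:fnn}. For inputs $u_1,\ldots,u_N$, its observability mapping is
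\[
 \mathscr{H}_N(w)=[h(w,u_1),\ldots,h(w,u_N)]^\top .
\]

\begin{definition}
A state $w$ is \emph{locally observable} if, for some input sequence, no
other state $w'$ in some neighborhood of $w$ satisfies
$\mathscr{H}_N(w')=\mathscr{H}_N(w)$. An input sequence is
\emph{persistently exciting} (PE) at $w$ if the observability rank condition
holds, i.e., $\mathscr{H}_N$ is continuously differentiable near $w$ and its
Jacobian at $w$ has rank $mn$.
\end{definition}

In particular, a sequence that is PE at $w$ consists of inputs that are
regular for $w$.

\subsection{Orthants}
For $s\in\{-1,1\}^{1\times n}$, let $\mathcal{O}_s$ be the open orthant of
row vectors with sign vector $s$. Let
$\mathcal{O}_{s_1},\ldots,\mathcal{O}_{s_\ell}$ be the open orthants that
meet $\mathcal{R}(W)=\{u^\top W\mid u\in\R^m\}$. The \emph{sign matrix}
$S_{RW}$ has rows $s_1,\ldots,s_\ell$, and the rows of $\chi(S_{RW})$ are the
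\emph{activation patterns} of the network.

\section{Local observability analysis of FNNs}\label{sec:obs}
In this section, we first record that the observability mapping is locally
linear. We then compute the span of all possible rows of its Jacobian.

\subsection{Local linearity}
Let $u_1,\ldots,u_N$ be regular for a state $w_0$, and put
$U=[u_1,\ldots,u_N]^\top$. Let $H\in\R^{N\times mn}$ have rows $g(w_0,u_i)$,
and define
\begin{equation}\label{eq:W0}
 \mathbb{W}_0:=\{w'\in\R^{mn}\mid \sign(UW')=\sign(UW_0)\}.
\end{equation}
For PE inputs, this is the locally observable neighborhood of \cite{yang},
where it is described by requiring each entry of $UW'$ to be a positive
multiple of the corresponding entry of $UW_0$.

\begin{lemma}\label{lem:lin}
The set $\mathbb{W}_0$ is an open neighborhood of $w_0$ on which
$\mathscr{H}_N(w')=Hw'$. In particular, $H$ is the Jacobian at $w_0$. If
$\rank H=mn$, then the inputs are PE at $w_0$ and $w_0$ is locally
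observable.
\end{lemma}
\begin{proof}
In \eqref{eq:W0}, each nonzero input imposes $n$ strict linear inequalities
on $w'$, and a zero input imposes none. On this open set,
$g(w',u_i)=g(w_0,u_i)$, so \eqref{eq:g} gives $\mathscr{H}_N(w')=Hw'$. If
$\rank H=mn$, this map is injective.
\end{proof}

\subsection{Condition for local observability}
The following theorem contains \cite[Th.~1]{yang}. It places no restriction
on $m$, $n$, or the rank of $W$.

\begin{theorem}\label{th:obs}
Let $W\in\R^{m\times n}$ have no zero column. A sequence that is PE at $w$
exists if and only if
\begin{equation}\label{eq:cond}
 \rank\chi(S_{RW})=n.
\end{equation}
In that case, there is such a sequence of length $mn$, and $w$ is locally
observable.
\end{theorem}
\begin{proof}
Each activation region
$\mathcal{U}_i:=\{u\mid u^\top W\in\mathcal{O}_{s_i}\}$ is nonempty and open,
so it spans $\R^m$. On $\mathcal{U}_i$, the row
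$g(w,u)=\chi(s_i)\otimes u^\top$ is linear in $u$, so these rows span
$\mathcal{R}(\chi(s_i)\otimes I_m)$. Every nonzero regular input lies in some
$\mathcal{U}_i$, and therefore
\begin{equation}\label{eq:span}
 \operatorname{span}\{g(w,u)\mid u\text{ regular}\}
 =\mathcal{R}(\chi(S_{RW})\otimes I_m).
\end{equation}
This space has dimension $m\rank\chi(S_{RW})$. If \eqref{eq:cond} holds,
choose $mn$ regular inputs whose rows form a basis and apply
Lemma~\ref{lem:lin} with $w_0=w$. If \eqref{eq:cond} fails, the rows of every
Jacobian lie in a space of dimension less than $mn$.
\end{proof}

\begin{remark}[Input design]
The proof uses only that the inputs from each region span $\R^m$. Hence, any
choice of $m$ linearly independent inputs from each of $n$ regions with
linearly independent patterns is PE. The design of \cite[Th.~2]{yang} is a
choice of this kind. Its input blocks $U_r\in\R^{m\times m}$ satisfy
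$U_rW=C_r$, where $C_r$ has rank $m$ and its rows lie in the $r$th selected
orthant.
\end{remark}

\begin{remark}[Bias weights]
For the network $\sum_j\sigma(u^\top w_j+b_j)$, replace $u^\top$ by
$[u^\top,1]$ and $W$ by $W$ with the row $b^\top$ appended. As $u$ ranges over
a nonempty open set, the rows $[u^\top,1]$ span $\R^{1\times(m+1)}$, since an
affine function that vanishes on such a set is zero. The same proof thus
gives the observability criterion of \cite[Th.~4]{yang}, in which the sign
matrix lists the open orthants met by $\mathcal{R}(W)+b^\top$.
\end{remark}

\section{MHE-based FNN training}\label{sec:mhe}
We now state the training scheme of \cite{yang} and prove its error bound.

\subsection{MHE problem formulation}
Let $w$ be the ideal state and $w_0$ the initial state. The training data are
pairs $(u_i,\tilde y_i)$, $i\in\mathbb{Z}_{[1,N]}$, with
$\tilde y_i=h(w,u_i)+\epsilon_i$. We put
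$\bar\epsilon:=\max_i|\epsilon_i|$. The two assumptions below are those of
\cite[Th.~6]{yang}.

\begin{assumption}\label{as:pe}
The training inputs are PE at $w_0$. The data are split into $k$ disjoint
mini-batches of size $N_1$, which are used in a fixed cyclic order.
\end{assumption}

\begin{assumption}\label{as:w}
The ideal state $w$ belongs to the set $\mathbb{W}_0$ in \eqref{eq:W0}.
\end{assumption}

Let $\mathbb{Z}_t$ index the mini-batch used at time $t\geq1$. Let $H_t$
collect the corresponding rows of $H$, and $\varepsilon_t\in\R^{N_1}$ the
corresponding errors $\epsilon_i$. The orthogonal projection onto the
unobservable subspace $\mathcal{N}(H_t)$ is $P_t:=I-H_t^\dagger H_t$.
Starting from $\hat w_0=w_0$, the estimate $\hat w_t$ is any minimizer of
\begin{equation}\label{eq:mhe}
\begin{aligned}
 \min_{\bar w}\quad&\sum_{i\in\mathbb{Z}_t}
      \bigl(h(\bar w,u_i)-\tilde y_i\bigr)^2\\
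 \text{s.t.}\quad&P_t(\bar w-\hat w_{t-1})=0,\qquad \bar w\in\mathbb{W}_0 .
\end{aligned}
\end{equation}
As in \cite{yang}, speaking of these estimates presupposes that the minima
are attained. We return to this point in Remark~\ref{rem:exist}.

\subsection{Convergence analysis}
Define
\[
 Q:=P_k\cdots P_1,\qquad
 \mu:=2\sqrt{N_1}\max_{t\in\mathbb{Z}_{[1,k]}}\norm{H_t^\dagger}.
\]
For $H_t\neq0$, the norm $\norm{H_t^\dagger}$ is the reciprocal of the
smallest nonzero singular value of $H_t$, so $\mu$ is the constant used in
\cite{yang}.

\begin{theorem}\label{th:mhe}
Let Assumptions~\ref{as:pe} and~\ref{as:w} hold. Then $\norm{Q}<1$. Let
$\zeta\geq1$ and $\rho\in[0,1)$ satisfy $\norm{Q^j}\leq\zeta\rho^j$ for all
$j\geq0$; for instance, $\zeta=1$ and $\rho=\norm{Q}$. Then the estimates
generated by \eqref{eq:mhe} satisfy, for all $t\geq0$,
\begin{equation}\label{eq:bound}
 \norm{\hat w_t-w}\leq\zeta\rho^{\lfloor t/k\rfloor}\norm{w_0-w}
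 +\frac{k\mu\zeta}{1-\rho}\,\bar\epsilon .
\end{equation}
In particular,
$\limsup_{t\to\infty}\norm{\hat w_t-w}\leq k\mu\zeta\bar\epsilon/(1-\rho)$.
\end{theorem}
\begin{proof}
An orthogonal projection either fixes a vector or strictly shortens it.
Hence, if $\norm{Qx}\geq\norm{x}$, then $P_1,\ldots,P_k$ in turn fix $x$. This
gives $Hx=0$, and so $x=0$ by Assumption~\ref{as:pe}. By compactness of the
unit sphere, $\norm{Q}<1$.

Put $e_t:=\hat w_t-w$. By Lemma~\ref{lem:lin} and Assumption~\ref{as:w}, the
cost in \eqref{eq:mhe} equals $\norm{H_t(\bar w-w)-\varepsilon_t}^2$ on
$\mathbb{W}_0$. Its gradient at $\hat w_t$ is
$2H_t^\top(H_te_t-\varepsilon_t)$. Since $P_tH_t^\top=0$ and $\mathbb{W}_0$ is
open, a small step against this gradient is feasible, so the gradient must
vanish. Multiplying it by $(H_t^\top H_t)^\dagger$ gives
$(I-P_t)e_t=H_t^\dagger\varepsilon_t$. Adding the constraint
$P_te_t=P_te_{t-1}$, we obtain
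\begin{equation}\label{eq:rec}
 e_t=P_te_{t-1}+H_t^\dagger\varepsilon_t,\qquad
 \norm{H_t^\dagger\varepsilon_t}\leq\delta:=\mu\bar\epsilon/2 .
\end{equation}

Because $\norm{P_t}\leq1$, each step of \eqref{eq:rec} increases the norm of
the error by at most $\delta$, and each epoch of $k$ steps maps $e$ to $Qe+d$
for a fixed $d$ with $\norm{d}\leq k\delta$. With $\eta=\lfloor t/k\rfloor$,
it follows that
\begin{align*}
 \norm{e_t}&\leq\Bigl\lVert Q^\eta e_0+\sum_{j=0}^{\eta-1}Q^jd\Bigr\rVert
   +k\delta\\
 &\leq\zeta\rho^\eta\norm{e_0}+\frac{2k\delta\zeta}{1-\rho},
\end{align*}
which is \eqref{eq:bound}.
\end{proof}

The last assertion of Theorem~\ref{th:mhe} is \cite[Th.~6]{yang}. The
identity $(I-P_t)e_t=H_t^\dagger\varepsilon_t$ also gives the one-step
estimate \cite[Th.~5]{yang}, without its factor of $2$.

\begin{remark}[Existence of the estimates]\label{rem:exist}
Let $\tilde Y_t=H_tw+\varepsilon_t$ be the vector of labels in the
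mini-batch. Then \eqref{eq:rec} is the block Kaczmarz iteration
\begin{equation}\label{eq:kacz}
 \hat w_t=\hat w_{t-1}+H_t^\dagger(\tilde Y_t-H_t\hat w_{t-1}).
\end{equation}
This iteration is always defined, and it satisfies \eqref{eq:bound} whether
or not it stays in $\mathbb{W}_0$. Its update obeys the equality constraint
and minimizes the quadratic cost globally. Thus, \eqref{eq:mhe} has a
minimizer exactly when the point \eqref{eq:kacz} lies in $\mathbb{W}_0$, and
the minimizer is then unique. By \eqref{eq:bound}, this is the case at all
times if $\mathbb{W}_0$ contains the closed ball about $w$ of radius
$\norm{w_0-w}+k\mu\bar\epsilon/(1-\norm{Q})$.
\end{remark}

\section{An example}\label{sec:ex}
We show that Assumptions~\ref{as:pe} and~\ref{as:w} alone do not make
\eqref{eq:mhe} solvable. Take $m=n=2$, $N_1=1$, $\bar\epsilon=0$, and
\[
 W=\begin{bmatrix}1&-1\\0&-1\end{bmatrix},\qquad
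 W_0=\begin{bmatrix}3&-1\\-2&-1\end{bmatrix},
\]
with inputs $u_1=[1,0]^\top$, $u_2=[1,1]^\top$, $u_3=-u_1$, and $u_4=-u_2$.
For both matrices, $u_1$ and $u_2$ have sign vector $(1,-1)$, while $u_3$ and
$u_4$ have sign vector $(-1,1)$. Hence, $w\in\mathbb{W}_0$ and $H$ is
nonsingular, so both assumptions hold. At $t=1$, we have $H_1=[1,0,0,0]$, and
only the upper left entry $a$ of the weight matrix may change. Membership in
$\mathbb{W}_0$ means $a>2$, and the cost is $(a-1)^2$. The infimum is not
attained.

The proof of \cite[Th.~5]{yang}, on which that of \cite[Th.~6]{yang} rests,
compares $\hat w_t$ with the point $P_t\hat w_{t-1}+(I-P_t)w$ and infers its
feasibility from the convexity of $\mathbb{W}_0$. In the example, this point
has $a=1$ and is infeasible. It remains infeasible if we set $\epsilon_1=2$,
although the first minimizer, $a=3$, then exists. The proof of
Theorem~\ref{th:mhe} needs no comparison point and so closes this gap.

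\section{Conclusion}
In this paper, we reproved the observability and convergence theorems of
\cite{yang} by elementary means. The first follows from the span formula
\eqref{eq:span}, and the second from the error recursion \eqref{eq:rec}. The
same arguments give a converse for the rank condition, an error bound at
every time step, and a criterion for the MHE problem to be solvable. They
rely on the output being locally linear in the weights, and therefore do not
apply directly when the output weights are trained as well.

\end{document}
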